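# The Computational Price of Approximation Error in Sparse Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse multi-label classification, the known Hamming regret bounds for parametric methods profit much less from sparsity and low noise than those for nearest neighbors. Busa-Fekete et al. asked whether the parametric bounds are tight when the approximation error is positive. We answer this question for affine scores in dimension $d$, assuming that each label probability is an unknown monotone Lipschitz function of a score that is uniformly $\Delta$-close to affine. Let at most $s$ of the $m$ labels have probability above $t<1/2$, and let $\alpha$ be the margin exponent.

The answer depends on the available computation. If $t\ge\Delta$, the known bound for the truncated quadratic loss is tight, and no convex margin loss improves its order. However, for small $\Delta$ and every odd $q\ge\alpha+2$, we give an estimator with regret $O\big(\frac sm\Delta^{1+\alpha}+(\frac sm+t)\Delta^q\big)+\epsilon$. Its running time is polynomial in $d^q$, $m$, $1/\epsilon$ and the logarithm of the score norm over $\Delta$. The first term is statistically optimal. In high dimension, the second term (capped at $s/m$) is necessary for statistical query algorithms, up to a constant factor in $q$. For fixed $\alpha$, fixed small $\Delta$, $t\le1/4$ and large $d$, such algorithms therefore reach the optimal regret at polynomial cost exactly when $mt=O(s)$.

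## 1 Introduction

Large multi-label classification (MLC) problems have many labels, of which only a few are plausible for any one instance. The usual approach fits one linear score per label by minimizing a convex loss. Linear models are rarely exact, so it matters how their approximation error turns into regret. With sparse labels this question is delicate. Predicting no label at all already has a small Hamming regret, and a modest amplification of the approximation error can erase the whole benefit of learning.

Busa-Fekete et al. [8] analyzed MLC under a margin condition with exponent $\alpha$, assuming that at most $s$ of the $m$ labels have conditional probability above $t$. Write $\mathfrak s=s/m$. Up to constants and sampling terms, their Hamming regret bounds are
$$\mathfrak s\,\Delta^{1+\alpha}\qquad\text{and}\qquad \mathfrak s^{\frac1{\alpha+2}}\,a^{\frac{\alpha+1}{\alpha+2}} .\tag{1}$$
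The first is for nearest neighbors with pointwise error $\Delta$. The second is for minimizing a surrogate of quadratic curvature with approximation error $a$. A uniform error $\Delta$ in the scores corresponds to $a\approx\Delta^2$, so the second bound is worse in both $\mathfrak s$ and $\Delta$. The authors point out that the two settings differ, and close by asking whether their parametric bounds are tight when $a>0$.

We show that, for affine scores with a uniform approximation error, the gap in (1) is computational. It is real for convex surrogates. It can be closed by a more expensive estimator, and we determine the exponent of the necessary statistical query cost up to a constant factor.

Several earlier works are close to ours. Amortila et al. [2] showed that least squares can concentrate a uniform error on a rare region. They avoid this with a nonconvex procedure and leave its computational side open; see also [22]. For single-index models, Gollakota et al. [18] give agnostic squared-error bounds that depend polynomially on the weight norm. Chen et al. [9] obtain classification error linear in an averaged measure of misspecification. These guarantees do not yield the first expression in (1) efficiently.

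Our estimator updates level sets, as in regression graphs [20] and multicalibration [19, 17]. Multicalibration against polynomials is itself known to be tractable (see, e.g., [15]). We combine it with outlier removal [5, 11] and rescaling [14]. Our statistical query bound uses moment matching and duality, as in [10, 16]. Related lower bounds for noisy linear classifiers appear in [12, 13]. The new ingredients are a localization inequality on each level set, which lets sparsity and margin absorb the amplification, and a hard instance that is sparse at every point.

**Main results.** We assume that each label probability is a monotone 1-Lipschitz function of a score within $\Delta$ of an affine function. For small $\Delta$ and unlimited computation, the best regret has order $\mathfrak s\Delta^{1+\alpha}$ (Proposition 4.1). If $t\ge\Delta$ and $d\ge 2m/s$, every convex margin loss can instead suffer the second expression in (1) with $a=\Delta^2$, capped at $\mathfrak s$ (Theorem 4.2).

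Our main algorithmic result is an oracle inequality for arbitrary distributions on the unit ball and arbitrary monotone links (Theorem 5.1). Under the assumptions above, with $\Delta\le(1-2t)/160$ and odd $q\ge\alpha+2$, it gives regret
$$O\big(\mathfrak s\,\Delta^{1+\alpha}+(\mathfrak s+t)\Delta^{q}\big)+\epsilon$$
at a cost that grows with the dimension as $d^{O(q)}$ (Theorem 5.2). The hidden constant depends on $q$, $1-2t$ and the margin parameters.

Conversely, in high dimension every statistical query learner of cost $d^q$ has regret $\Omega(\min\{\mathfrak s,(\mathfrak s+t)\Delta^{O(q)}\})$ (Theorem 5.4). For small $\Delta$ and $t\le 1/4$, the exponent of $d$ needed for optimal regret is thus governed by the single number
$$q^*=1+\alpha+\frac{\log(1+mt/s)}{\log(1/\Delta)}\tag{2}$$
(Corollary 5.5). The tail level $t$ does not appear in the optimal regret, but it decides whether that regret can be computed. Under the noisy $k$-XOR assumption, a superpolynomial barrier for $t=2/5$ holds for all algorithms (Theorem 5.7).

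## 2 Preliminaries and notation

The instance space $\mathcal X$ is a subset of the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. A distribution $P$ generates pairs $(X,Y)\in\mathcal X\times\{0,1\}^m$, and $\eta_j(x)=\mathbf P(Y_j=1\mid X=x)$. The Hamming loss is the fraction of wrongly predicted labels. Its Bayes classifier is $\phi^*_j=\mathbb I\{\eta_j\ge1/2\}$, and the regret of a classifier $\phi$ is
$$\mathrm{Reg}(\phi)=\frac1m\sum_{j\in[m]}\mathbf E\big[\,|2\eta_j-1|\ ;\ \phi_j\ne\phi_j^*\,\big].$$
Here $\mathbf E[F;A]$ means $\mathbf E[F\,\mathbb I_A]$, and we omit the argument $X$. For an affine function $h(x)=\langle w,x\rangle+b$ we put $\|h\|=\|w\|_2+|b|$.

A *link* is a nondecreasing function $\sigma:\mathbb R\to[0,1]$ with $\sigma(0)=1/2$. If $\eta_j=\sigma_j\circ f_j$ for a link $\sigma_j$, we call $f_j$ a *Bayes score*. One example is always available: $f_j=\eta_j-1/2$, with the *linear link* that clips $1/2+z$ to $[0,1]$.

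A *statistical query (SQ) learner of cost $n$* [21] adaptively chooses at most $n$ functions $F:\mathcal X\times\{0,1\}^m\to[-1,1]$. For each it receives $\mathbf EF(X,Y)$ up to an adversarial error of $1/n$. A query may involve all labels jointly. Running times count arithmetic operations on real numbers.

## 3 Sparsity, margin condition and approximation error

The first two assumptions are those of [8].

**Assumption 3.1** (Sparsity). There are $s\in[m]$ and $t\in[0,1/2)$ such that, for every $x$, at most $s$ labels satisfy $\eta_j(x)>t$.

This implies $\frac1m\sum_j\eta_j\le\mathfrak s+t$. It also implies that the all-zero classifier has regret at most $\mathfrak s$.

**Assumption 3.2** (Margin). There are $\alpha\ge0$ and $C_\alpha\ge1$ such that, for all $u\in(0,1]$,
$$\mathbf P\big(\exists j:\ 0<|2\eta_j(X)-1|\le u\big)\le C_\alpha u^\alpha .$$

**Assumption 3.3** (Approximation). There are $\Delta\in(0,1)$ and $B\ge1$ with the following property. Every label has a 1-Lipschitz link $\sigma_j$, a corresponding Bayes score $f_j$, and an affine $h_j$ with $\|h_j\|\le B$ and $\sup_x|f_j(x)-h_j(x)|\le\Delta$.

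The links are unknown to the learner and may differ between labels. The truncated quadratic, logistic and exponential losses all have 1-Lipschitz links. So Assumption 3.3 holds whenever the optimal score for one of these losses is uniformly close to an affine function.

We write $\mathcal P$ for the class of distributions satisfying the three assumptions with given parameters. Nothing else is assumed about the law of $X$.

## 4 Convex surrogates in the parametric setting

We first record what is possible without computational constraints. All proofs are in the appendices.

**Proposition 4.1.** *Let $2\Delta<1-2t$. For every $P\in\mathcal P$, label-wise minimization of the empirical 0/1 loss over halfspaces, on $n$ examples, has regret at most*
$$C_\alpha\mathfrak s(2\Delta)^{1+\alpha}+O\Big(\sqrt{(d+\log(m/\delta))/n}\Big)$$
*with probability at least $1-\delta$. For every $n$, every learner has expected regret at least $\frac12\mathfrak s\Delta^{1+\alpha}$ on some $P\in\mathcal P$.*

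Convex surrogates do not reach this level. The surrogate risk of scores $h=(h_j)$ under a loss $\ell:\mathbb R\to[0,\infty)$ is $R_\ell(h)=\frac1m\sum_j\mathbf E\,\ell((2Y_j-1)h_j(X))$. A convex $\ell$ is classification calibrated if and only if $\ell'(0)$ exists and is negative [4].

**Theorem 4.2.** *Let $\ell$ be convex and classification calibrated. Let $\Delta\le\min\{t,1/4\}$, $d\ge2m/s$, $B\ge2d$ and $C_\alpha\ge2^\alpha$. Then there are $P\in\mathcal P$ and a minimizer $h^*$ of $R_\ell$ over all affine scores such that*
$$\mathrm{Reg}\big(\mathbb I\{h^*\ge0\}\big)\ \ge\ \frac{1}{2\cdot4^{1+\alpha}}\min\Big\{\mathfrak s,\ \mathfrak s^{\frac1{\alpha+2}}\Delta^{\frac{2(\alpha+1)}{\alpha+2}}\Big\}.$$
*For the truncated quadratic loss, the approximation error $R_\ell(h^*)-\inf_fR_\ell(f)$ of this $P$ is at most $4\Delta^2$.*

In the infinite-sample limit, Eq. (7) of [8] is therefore tight for the truncated quadratic loss in both sparsity and approximation error.

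## 5 Beyond convex surrogates

### 5.1 The level-set estimator

The estimator has three parameters: an odd degree $q\ge3$, an accuracy $\epsilon\in(0,1)$ and a range parameter $\Gamma\ge1$. It treats each label separately, so we drop the index $j$. Put $\zeta=\epsilon/124$ and $\Lambda=(12\Gamma)^q$, and let
$$\Phi(x)=2^{-q/2}(1,x)^{\otimes q},\qquad \mathcal Q=\{x\mapsto\langle c,\Phi(x)\rangle:\ \|c\|_2\le\Lambda\}.$$
We call a distribution *balanced at* $v\in[0,1]$ if there is a set $R$ with $\mathbf P(X\notin R)\le\zeta$ such that
$$\mathbf E\big[(\eta-v)\,p-\zeta|p|\ ;\ R\big]\le\zeta\qquad\text{for all }p\in\mathcal Q.\tag{3}$$
In other words, after a few outliers are discarded, the residual $\eta-v$ is nearly uncorrelated with each polynomial in $\mathcal Q$, relative to the size of that polynomial.

The estimator maintains a function $g:\mathcal X\to[0,1]$ with values in a finite grid. On each level set $\{g=v\}$ of non-negligible mass, it either certifies that the conditional distribution is balanced at $v$, or finds an update that lowers the squared error. It stops when almost all of the mass is certified, and predicts $\hat\phi=\mathbb I\{g\ge1/2\}$. Appendix A gives the details.

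### 5.2 Regret upper bound for Hamming loss

The first result needs none of the assumptions of Section 3.

**Theorem 5.1.** *The level-set estimator is an SQ learner with cost and running time $m\cdot\mathrm{poly}(d^q,\log(2\Gamma),1/\epsilon)$. For every distribution $P$, its output satisfies*
$$\mathrm{Reg}(\hat\phi)\le\frac1m\sum_{j\in[m]}\left(3\,\mathbf E\Big[|2\eta_j-1|\min\Big\{1,\frac{30\Delta}{|f_j|}\Big\}^{q}\Big]+20\,\mathbf E\Big[\frac{|f_j-h_j|^q}{\Delta^q}\ ;\ |f_j-h_j|>\Delta\Big]\right)+\epsilon$$
*simultaneously for all $\Delta>0$, all Bayes scores $f_j$ with arbitrary links, and all affine $h_j$ with $\|h_j\|\le\Gamma\Delta$. The same bound holds with probability at least $1-\delta$ when the queries are answered from $\mathrm{poly}(d^q,\log(2\Gamma),1/\epsilon)\log(2m/\delta)$ examples.*

For comparison, the unknown halfspace $\mathbb I\{h_j\ge0\}$ has regret at most $\mathbf E[|2\eta_j-1|;|f_j|\le\Delta]+\mathbf P(|f_j-h_j|>\Delta)$ on label $j$. Theorem 5.1 replaces the two indicators in this expression by powers of degree $q$. Its proof also gives our main upper bound.

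**Theorem 5.2.** *Let $P\in\mathcal P$ with $\Delta\le(1-2t)/160$. Let $\Gamma\ge B/\Delta$ and $\alpha'=\min\{\alpha,q-2\}$. Then*
$$\mathrm{Reg}(\hat\phi)\le3(1+\alpha')\,C_\alpha\,\mathfrak s\,(60\Delta)^{1+\alpha'}+6(\mathfrak s+t)\Big(\frac{120\Delta}{1-2t}\Big)^q+\epsilon .$$

*Remark* 5.3. (On the comparison with surrogates) If $mt=O(s)$ and $t\le1/4$, any fixed odd $q\ge\alpha+2$ gives the optimal order $\mathfrak s\Delta^{1+\alpha}$, however large $m$ is. The gain can also be large for heavier tails. For $t=\Delta$ and $\mathfrak s=\Delta^2$, every convex margin loss can have regret of order $\mathfrak s$, like the all-zero classifier. The same fixed $q$ still gives order $\mathfrak s\Delta^{1+\alpha}$.

### 5.3 Regret lower bounds

The second term of Theorem 5.2 cannot be removed.

**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Let $q\ge1$ be an integer, $\Delta\le1/4$, $d\ge(m/\Delta^q)^C$, $B\ge2d$ and $C_\alpha\ge2^\alpha$. For every SQ learner of cost at most $d^q$, there are $P\in\mathcal P$ and valid query answers such that*
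$$\mathbf E\,\mathrm{Reg}(\hat\phi)\ge\tfrac16\min\big\{\mathfrak s,\ (\mathfrak s+t)\Delta^{Cq}\big\}.$$
*The distribution has linear links and satisfies $|2\eta_j-1|\ge1/2$ everywhere.*

**Corollary 5.5.** *There are absolute constants $c,C'>0$ with the following property. Let $\Delta\le10^{-7}$, $t\le1/4$, $C_\alpha=2^\alpha$, $B=2d$ and $d\ge(m/\Delta^{1+\alpha})^{C'}$. The least cost of an SQ learner with expected regret at most $\mathfrak s(250\Delta)^{1+\alpha}$ on all of $\mathcal P$ lies between $d^{\,cq^*-1}$ and $d^{\,C'q^*}$, where $q^*$ is given by (2).*

For fixed $\alpha$ and $\Delta$, this cost is polynomial in $d$ if and only if $mt/s$ stays bounded. For fixed $t>0$ and $m/s\to\infty$, it is $d^{\Theta(\log(m/s))}$.

For general algorithms we use a standard average-case assumption (see [1, 16]). A $k$-XOR example on $D$ variables is a uniform ordered tuple of $k$ distinct indices in $[D]$, together with a sign $b$. In the *null* case, $b$ is uniform. In the *planted* case, $b$ is the product of the indexed entries of a uniform secret $z\in\{\pm1\}^D$, flipped with probability $1/10$.

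**Assumption 5.6** (Noisy $k$-XOR). There is $c_0>0$ such that, for all large $k$, no $\mathrm{poly}(D)$-time algorithm distinguishes the two cases with advantage $1/4$ from $D^{c_0k}$ examples.

**Theorem 5.7.** *Let Assumption 5.6 hold and fix $\Delta\in(0,1/4]$. Consider the distributions that satisfy Assumption 3.1 with $s=1$ and $t=2/5$, Assumption 3.3, and $|2\eta_j-1|\ge1/5$. No learner with training and prediction time $\mathrm{poly}(d,m,B)$ has expected regret at most $\mathfrak s/20$ on all of them.*

## 6 Conclusions

Under a uniform approximation error, affine models admit the same dependence on sparsity and margin as nearest neighbors. Convex surrogate minimization can miss it by a polynomial factor. The SQ cost of attaining it is set by the margin exponent and by the ratio between the tail mass $mt$ and the sparsity $s$.

Three questions remain. Our upper and lower bounds match only up to a constant factor in the exponent. The quantitative lower bound is proved for SQ learners, while for general algorithms we have only a conditional superpolynomial bound. Finally, we have not treated Precision@$\kappa$, for which [8] raises the same question.

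# Supplementary material

## A Technical lemmas for the level-set estimator

We fix one label. Let $N=(d+1)^q$, so that $\Phi(x)\in\mathbb R^N$ and $\|\Phi(x)\|\le1$. Put
$$K_0=\lceil3N\ln\Lambda\rceil,\qquad\tau=\frac{\zeta}{18NK_0},\qquad\gamma=\frac{\zeta\tau}{3}.$$

**Lemma A.1.** *Given $v\in[0,1]$, an SQ procedure of cost $\mathrm{poly}(N,1/\gamma)$ either accepts, or rejects and returns $u:\mathcal X\to[-1,1]$ with $\mathbf E[(\eta-v)u]\ge\gamma$. If it accepts, the distribution is balanced at $v$.*

*Proof.* We maintain a set $R$ and an invertible matrix $T$ such that
$$\|T\Phi(x)\|\le1\ \text{ for }x\in R,\qquad\|T\|_{\rm op}\le\Lambda.\tag{4}$$
Initially $R=\mathcal X$ and $T=I$. Write $\psi=\mathbb I_R\,T\Phi$ and $Q=\mathbf E\psi\psi^\top+\Lambda^{-2}TT^\top$.

Estimate $Q$ by a symmetric $\hat Q$, to within $\tau$ in operator norm. Suppose a unit vector $b$ has $b^\top\hat Qb\le2\tau$, so that $b^\top Qb\le3\tau$. Remove from $R$ the points with $\langle b,\psi\rangle^2>1/(6N)$. By Markov's inequality, their mass is at most $18N\tau$. Then replace $T$ by
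$$\big(1+\tfrac1{2N}\big)^{-1/2}(I+bb^\top)\,T$$
and repeat.

This step preserves (4). Indeed, if $\|y\|\le1$ and $\langle b,y\rangle^2\le1/(6N)$, then
$$\|(I+bb^\top)y\|^2=\|y\|^2+3\langle b,y\rangle^2\le1+\tfrac1{2N}.$$
This applies to $y=T\Phi(x)$ for every retained $x$. It also applies to $y=Tc/\Lambda$ with $\|c\|\le1$, because then $\langle b,y\rangle^2\le b^\top Qb\le3\tau\le1/(6N)$.

Each step multiplies $|\det T|$ by $2(1+\frac1{2N})^{-N/2}\ge e^{1/3}$, and (4) gives $|\det T|\le\Lambda^N$. So there are at most $K_0$ steps, and the total mass removed is at most $\zeta$. At the end, $Q\succeq\tau I$.

Now estimate $\varrho=\mathbf E[(Y-v)\psi]$ by $\hat\varrho$, to within $\gamma$ in Euclidean norm. If $\|\hat\varrho\|\ge2\gamma$, reject and return $u=\langle\hat\varrho,\psi\rangle/\|\hat\varrho\|$, which has the required correlation. Otherwise accept. In that case $\|\varrho\|\le3\gamma=\zeta\tau$.

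To verify (3), take $p=\langle c,\Phi\rangle\in\mathcal Q$ and put $a=T^{-\top}c$. Then $\mathbb I_Rp=\langle a,\psi\rangle$ is bounded by $\|a\|$ in absolute value. Hence
$$\tau\|a\|^2\le a^\top Qa=\mathbf E[p^2;R]+\Lambda^{-2}\|c\|^2\le\|a\|\,\mathbf E[|p|;R]+1.$$
It follows that $\tau\|a\|\le\mathbf E[|p|;R]+1$: divide by $\|a\|$ if $\|a\|\ge1$, and use $\tau\le1$ otherwise. Therefore
$$\mathbf E[(\eta-v)p;R]=\langle a,\varrho\rangle\le\zeta\,\mathbf E[|p|;R]+\zeta.\qquad\square$$

**Lemma A.2.** *An SQ procedure of cost $\mathrm{poly}(N,1/\gamma)$ computes a finitely valued $g:\mathcal X\to[0,1]$ with the following property. Except for level sets of total mass at most $4\zeta$, the distribution conditioned on $\{g=v\}$ is balanced at $v$.*

*Proof.* Let $H=\lceil2/\gamma^2\rceil$ and $V=\{0,1/H,\dots,1\}$, and start from $g=0$.

In each round, estimate the mass of every level set to within $\zeta/(2|V|)$. Skip the levels whose estimate is below $\zeta/|V|$. Their total mass is at most $3\zeta/2$. Every other level has mass at least $\zeta/(2|V|)$, so conditional queries on it can be simulated at polynomial cost. Run Lemma A.1 on each such level.

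If the rejected levels have estimated total mass at most $2\zeta$, stop. Their true mass is then at most $5\zeta/2$, and the claim holds.

Otherwise their true mass is at least $\zeta$. On each rejected level, replace $v$ by $v+\gamma u(x)$, clip to $[0,1]$, and round to the nearest point of $V$. The first operation lowers the conditional value of $\mathbf E(\eta-g)^2$ by at least $2\gamma^2-\gamma^2$. Clipping does not increase it, and rounding adds at most $1/H\le\gamma^2/2$. So $\mathbf E(\eta-g)^2$ drops by at least $\zeta\gamma^2/2$, and there are at most $2/(\zeta\gamma^2)$ updates. $\square$

The function $g$ is evaluated by replaying the updates. Thus all queries and predictions take polynomial time.

## B Proofs of Theorem 5.1 and Theorem 5.2

The proof has three steps.

- On a balanced level, the residual is concentrated near one value $\theta$ of the score (Lemma B.1).
- Mistakes occur at distance at least $|\theta|$ from that value. Their cost can be charged to points near $\theta$ whose residual has a sign of our choice (Lemma B.2).
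- Sparsity and the margin condition bound the total charge.

Dividing $f$ and $h$ by $\Delta$ and rescaling the link, we assume $\Delta=1$ in both lemmas. Then $\|h\|\le\Gamma$. Let $\bar f$ be $f$ clipped to $[-\Gamma-1,\Gamma+1]$, and put
$$\xi=\max\{1,|f-h|\},\qquad J=|f-h|^q\,\mathbb I\{|f-h|>1\}.$$
Then $|\bar f-h|\le\xi\le\xi^q\le1+J$ and $\mathbb I\{\bar f\ne f\}\le J$.

Both lemmas concern a distribution balanced at $v$. We write $e=\eta-v$ and $\varepsilon_0=15\zeta+2\,\mathbf EJ$.

**Lemma B.1.** *There is $\theta\in\mathbb R$, nonnegative if $v\ge1/2$ and nonpositive otherwise, such that for all $u\ge0$,*
$$\mathbf E\big[|e|\ ;\ |\bar f-\theta|\ge u\big]\le\min\{1,10/u\}^q\,\mathbf E|e|+\varepsilon_0.\tag{5}$$

*Proof.* Let $z_-\le z_+$ be the numbers $\sup\{z:\sigma(z)<v-2\zeta\}$ and $\inf\{z:\sigma(z)>v+2\zeta\}$, each clipped to $[-\Gamma-1,\Gamma+1]$. By monotonicity,
$$e>2\zeta\Rightarrow\bar f\ge z_+,\qquad e<-2\zeta\Rightarrow\bar f\le z_-,\qquad|e|\le2\zeta\Rightarrow\bar f\in[z_-,z_+].$$
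Let $\theta$ be the point of $[z_-,z_+]$ closest to $0$. Since $\sigma(0)=1/2$, we have $z_+\ge0$ if $v\ge1/2$, and $z_-\le0$ otherwise. This gives the sign of $\theta$.

The polynomials used below have coefficient norm at most $2^{q+1}(3\sqrt2\,\Gamma)^q\le\Lambda$, so they lie in $\mathcal Q$.

*Case 1: $z_+-z_-\ge4$.* Let $z_0$ be the midpoint and $W\ge2$ the half-width of the interval. Put $a=(\bar f-z_0)/W$ and $p=(h-z_0)/W$.

If $|e|>2\zeta$, then $|a|\ge1$ and $a$ has the sign of $e$. Otherwise $|a|\le1$. In both cases $ea-\zeta|a|\ge|e|-5\zeta$. Since $|p-a|\le(1+J)/2$, we get
$$ep-\zeta|p|\ge|e|/2-6\zeta-J.$$
Integrating over $R$ and using (3) gives $\mathbf E[|e|;R]\le14\zeta+2\mathbf EJ$. Hence $\mathbf E|e|\le\varepsilon_0$, which implies (5).

*Case 2: $z_+-z_-<4$.* Put $a=\bar f-\theta$ and $p=2^{q+1}(h-\theta)^q$. We claim that, pointwise,
$$|e||a|^q\le ep-\zeta|p|+(10\xi)^q(|e|+8\zeta).\tag{6}$$

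- If $|e|\le2\zeta$, then $|a|\le4$ and $|p|\le2(10\xi)^q$. So $ep-\zeta|p|\ge-6\zeta(10\xi)^q$, while $|e||a|^q\le2\zeta4^q$.
- If $|e|>2\zeta$ and $|a|\ge2\xi$, then $e$, $a$ and $p$ have the same sign, because $q$ is odd. Also $|p|\ge2|a|^q$. So $ep-\zeta|p|\ge|e||p|/2\ge|e||a|^q$.
- If $|e|>2\zeta$ and $|a|<2\xi$, then $|p|\le2(6\xi)^q$. So $|e||a|^q-ep+\zeta|p|\le4|e|(6\xi)^q\le|e|(10\xi)^q$, because $q\ge3$.

This proves (6). Its last term is at most $10^q(|e|+8\zeta+2J)$. Integrating over $R$ and using (3),
$$\mathbf E[|e||a|^q;R]\le10^q\big(\mathbf E|e|+9\zeta+2\mathbf EJ\big).$$
For $u>10$, Markov's inequality and $\mathbf P(X\notin R)\le\zeta$ give (5). For $u\le10$ it is trivial. $\square$

Let $e_+$ and $e_-$ be the positive and negative parts of $e$. Put $\chi(z)=\min\{1,30/|z|\}^q$ and $\mathcal N=\{|\bar f-\theta|<20\}$.

**Lemma B.2.** *For either choice of sign, the regret of the constant prediction $\mathbb I\{v\ge1/2\}$ is at most*
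$$6\,\mathbf E[e_\pm\,\chi(\bar f);\mathcal N]+8\varepsilon_0.$$

*Proof.* Taking $p=\pm1$ in (3) gives $|\mathbf Ee|\le3\zeta$. Hence $\mathbf Ee_\pm\ge\frac12\mathbf E|e|-\frac32\zeta$. By (5) with $u=20$, the complement of $\mathcal N$ contributes at most $\frac18\mathbf E|e|+\varepsilon_0$ to $\mathbf Ee_\pm$. Rearranging,
$$\mathbf E|e|\le3\,\mathbf E[e_\pm;\mathcal N]+3\varepsilon_0.\tag{7}$$

Consider a point where the prediction is wrong and $\eta\ne1/2$. There $1/2$ lies between $\eta$ and $v$, so $|2\eta-1|\le2|e|$. Moreover $0$ lies between $\bar f$ and $\theta$, so $|\bar f-\theta|\ge|\theta|$. By (5) and (7), the regret is at most
$$6\min\{1,10/|\theta|\}^q\,\mathbf E[e_\pm;\mathcal N]+8\varepsilon_0.$$
On $\mathcal N$ we have $|\bar f|\le3\max\{|\theta|,10\}$, so $\min\{1,10/|\theta|\}^q\le\chi(\bar f)$. $\square$

*Proof of Theorem 5.1.* Apply Lemma B.2 to each balanced level of Lemma A.2. Choose $e_+$ if $v\ge1/2$ and $e_-$ otherwise. The chosen part is at most $|\eta-1/2|$, and $\chi(\bar f)\le\chi(f)+J$. So the conditional regret is at most
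$$3\,\mathbf E[|2\eta-1|\chi(f)]+19\,\mathbf EJ+120\zeta.$$
The remaining levels contribute at most $4\zeta$. Averaging over levels and labels gives the bound.

For the sample version, run the $m$ procedures in parallel and answer their $i$-th queries from a common fresh batch. Hoeffding's inequality and a union bound make all answers valid with probability $1-\delta$. $\square$

*Proof of Theorem 5.2.* We return to the original scale, so that $\chi(z)=\min\{1,30\Delta/|z|\}^q$. Now $J=0$, $\bar f=f$, and $D:=|\eta-1/2|\le|f|$. On a balanced level, $\eta$ varies over $\mathcal N$ by at most $40\Delta\le(1-2t)/4$.

- If some point of $\mathcal N$ has $\eta\le t$, then $|f|\ge D\ge(1-2t)/4$ throughout $\mathcal N$. We use $e_+\le\eta$ in Lemma B.2.
- Otherwise $\eta>t$ throughout $\mathcal N$. We use the sign for which $e_\pm\le D$.

Averaging over levels and labels, and using $\frac1m\sum_j\eta_j\le\mathfrak s+t$,
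$$\mathrm{Reg}(\hat\phi)\le\frac6m\,\mathbf E\sum_{j:\eta_j>t}D_j\,\chi(D_j)+6(\mathfrak s+t)\Big(\frac{120\Delta}{1-2t}\Big)^q+\epsilon.$$

Let $L=30\Delta$, and let $D_*$ be the smallest positive $D_j$, or $\infty$ if there is none. The sum has at most $s$ terms, each at most $L\min\{1,L/D_*\}^{q-1}$. Assumption 3.2 gives $\mathbf P(D_*\le u)\le C_\alpha(2u)^{\alpha'}$ for all $u>0$. As in the analysis of plug-in rules [3], we integrate the tail:
$$\mathbf E\min\{1,L/D_*\}^{q-1}\le C_\alpha(2L)^{\alpha'}\int_0^1y^{-\alpha'/(q-1)}\,dy\le(1+\alpha')\,C_\alpha(2L)^{\alpha'}.$$
The last step uses $q-1\ge\alpha'+1$. Substituting completes the proof. $\square$

## C Proofs of Theorem 5.4 and Corollary 5.5

The construction has three steps.

- We build a $k$-wise uniform distribution on $L$ blocks of bits. Half of the time exactly one block is all ones, and every other block is always nearly balanced.
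- We give each label a block, and let the observed labels form a random list of $L$ blocks with that joint distribution.
- We hide the blocks among $d$ coordinates.

A distribution on a Boolean cube is *$k$-wise uniform* if every $k$ coordinates are uniform. We use two standard facts.

First, Bonami's inequality [23, Chapter 9] states that $\|p\|_4\le3^{k/2}\|p\|_2$ for polynomials of degree at most $k$ on the uniform cube. With Hölder's inequality it gives
$$\|p\|_2\le3^k\|p\|_1\quad\text{under every }4k\text{-wise uniform distribution.}\tag{8}$$

Second, let $\lambda$ be a linear functional on a space of functions over a finite set, with $|\lambda(p)|\le c\,\mathbf E[|p|;G]$. By the Hahn–Banach theorem, $\lambda(p)=\mathbf E[\psi p;G]$ for some $\psi$ with $|\psi|\le c$.

Put
$$k=8q+3,\qquad K=\lceil80k/\Delta^2\rceil,\qquad N_k=\sum_{i\le k}\binom Ki,\qquad L=4\cdot9^kN_k.$$
Since $N_k\le(eK/k)^k\le(221/\Delta^2)^k$, both $K$ and $L$ are at most $\Delta^{-O(q)}$. For a block $z\in\{\pm1\}^K$, let $\bar z$ be the mean of its coordinates.

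Distributions as in the next lemma are known [6]. We include a proof.

**Lemma C.1.** *There is a $4k$-wise uniform distribution $\nu$ supported on $G=\{z\in\{\pm1\}^K:|\bar z|\le\Delta/2\}$.*

*Proof.* Under the uniform law, $\mathbf P(G^c)\le2e^{-K\Delta^2/8}\le2e^{-10k}$. For $p$ of degree at most $4k$, Cauchy–Schwarz and (8) give
$$\mathbf E[|p|;G^c]\le\sqrt2\,e^{-5k}\,3^{4k}\,\mathbf E|p|\le\tfrac12\mathbf E|p|.$$
Hence $|\mathbf E[p;G^c]|\le\mathbf E[|p|;G]$. Choose $|\psi|\le1$ with $\mathbf E[\psi p;G]=\mathbf E[p;G^c]$ for all such $p$. The density $(1+\psi)\mathbb I_G$ defines $\nu$. $\square$

Let $\nu_i$ be the law of $L$ independent blocks in which block $i$ is all ones and the others have law $\nu$.

**Lemma C.2.** *There is a density $\varphi$ with respect to $\nu^{\otimes L}$, with values in $[1/2,3/2]$, such that*
$$\mathsf Q=\frac12\,\varphi\,\nu^{\otimes L}+\frac1{2L}\sum_{i\in[L]}\nu_i$$
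*is $k$-wise uniform.*

*Proof.* For multilinear $p$ of degree at most $k$, put $\lambda(p)=\frac1L\sum_i\mathbf E_{\nu_i}p-\mathbf E_{\nu^{\otimes L}}p$. Then $L\lambda(p)$ is the sum of the coefficients of those nonconstant monomials that involve a single block. There are at most $LN_k$ such monomials. By Cauchy–Schwarz and (8),
$$|\lambda(p)|\le\sqrt{N_k/L}\,\|p\|_2\le\tfrac12\,\mathbf E_{\nu^{\otimes L}}|p|.$$
Represent $\lambda$ by a function $\psi$ with $|\psi|\le1/2$, and take $\varphi=1-\psi$. Since $\lambda(1)=0$, this is a density. Moreover $\mathbf E_{\mathsf Q}p=\mathbf E_{\nu^{\otimes L}}p$ for every $p$ of degree at most $k$. $\square$

**The hard distribution.** Let $M\ge6L/\Delta$ be an integer. Draw a uniform ordered list $\mathcal L$ of $L$ distinct elements of $[M]$. Draw the blocks $(Z_a)_{a\in\mathcal L}$ from $\mathsf Q$, and the other blocks independently from $\nu$. Given $\mathcal L$, the vector $Z\in\{\pm1\}^{MK}$ is $k$-wise uniform.

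Let $A$ be the index of the all-ones block, with $A=0$ if there is none. Then $\mathbf P(A=a)=1/(2M)$ for each $a\in[M]$. A *label of type $a$* equals $\mathbb I\{a\in\mathcal L\}$. Its conditional probability given $Z$ satisfies
$$\eta_a=1\ \text{ if }A=a,\qquad\eta_a\le3L/M\le\Delta/2\ \text{ otherwise.}\tag{9}$$
Indeed, given $A=a'\ge1$, the other blocks are independent of $\mathcal L$, so $\eta_a=(L-1)/(M-1)$ for $a\ne a'$. Given $A=0$, the posterior of $\mathcal L$ is proportional to $\varphi$, so it is at most three times the prior.

Assume $d\ge64(MK)^4$. For an injection $\pi:[MK]\to[d]$, place the bits of $Z$ in coordinates $\pi(1),\pi(2),\dots$ of a vector $U\in\{\pm1\}^d$. Fill the other coordinates uniformly, and let $X=U/\sqrt d$.

By (9), $|\eta_a-\bar Z_a|\le\Delta$. So Assumption 3.3 holds with the linear link and $h_a=\bar Z_a-1/2$, whose norm is at most $\sqrt d+1/2$. Also $|2\eta_a-1|\ge1/2$, so Assumption 3.2 holds with $C_\alpha=2^\alpha$.

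**Lemma C.3.** *Suppose each label has a type or is identically zero, and let $\pi$ be uniform. For every SQ learner of cost at most $d^q$, there are valid answers under which its expected regret on each typed label is at least $3/(8M)$.*

*Proof.* Let $F:\{\pm1\}^d\to[-1,1]$, and let $Z$ have any $r$-wise uniform law, with $r\ge0$. In terms of Fourier coefficients,
$$\mathbf EF(U)=\sum_{S\subseteq[MK]}\hat F(\pi(S))\,\mathbf E\prod_{i\in S}Z_i.$$
Parseval's identity gives $\mathbf E_\pi|\hat F(\pi(S))|\le\binom d{|S|}^{-1/2}$. Therefore
$$\mathbf E_\pi\big|\mathbf EF(U)-\hat F(\emptyset)\big|\le\sum_{r<i\le MK}\binom{MK}i\binom di^{-1/2}\le\sum_{i>r}\Big(MK\sqrt{2/d}\Big)^i\le d^{-(r+1)/4}.\tag{10}$$

In the *null model*, $U$ is uniform and independent of $\mathcal L$. Answer each query with its null expectation whenever that is valid, and truthfully otherwise.

Fix the learner's randomness. Its queries and its output $\phi^0$ under null answers do not depend on $\pi$. Apply (10) with $r=k$, conditionally on $\mathcal L$. By Markov's inequality and a union bound, some null answer is invalid with probability at most $d^{2q}d^{-(k+1)/4}=1/d$. Outside this event, $\hat\phi=\phi^0$.

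Let label $j$ have type $a$. Apply (10) with $r=0$ to $\phi^0_j$, once for the law of $Z$ given $A=a$ and once given $A\ne a$. Averaging over $\pi$ and a fresh test point gives
$$\mathbf P(\hat\phi_j=0\mid A=a)+\mathbf P(\hat\phi_j=1\mid A\ne a)\ge1-2d^{-1/4}-2/d\ge3/4.$$
By (9), both probabilities enter the regret of label $j$ with weight at least $1/(2M)$. $\square$

*Proof of Theorem 5.4.* Suppose first that $t\ge\mathfrak s$. Take $M=\lceil\max\{m/s,\,6L/(t\Delta)\}\rceil$, and assign types to all $m$ labels, with at most $s$ labels per type. By (9), Assumption 3.1 holds. The regret is at least $3/(8M)$.

If $t<\mathfrak s$, take $M=\lceil6L/\Delta\rceil$. Give $s$ labels type $1$ and set the others to zero. The regret is at least $3\mathfrak s/(8M)$.

In both cases some $\pi$ gives expected regret at least
$$\frac3{16}\min\Big\{\mathfrak s,\ (\mathfrak s+t)\frac{\Delta}{12L}\Big\}.$$
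Finally, $12L/\Delta\le\Delta^{-O(q)}$ and $MK\le m\Delta^{-O(q)}$. So a large enough absolute constant $C$ gives both the stated bound and the condition $d\ge64(MK)^4$. $\square$

*Proof of Corollary 5.5.* By (2), $(\mathfrak s+t)\Delta^{q^*}=\mathfrak s\Delta^{1+\alpha}$.

For the upper bound, use Theorem 5.2 with an odd $q\in[2q^*,2q^*+2]$, $\Gamma=B/\Delta$ and $\epsilon=\mathfrak s\Delta^{1+\alpha}$. Then $\alpha'=\alpha$ and $(240\Delta)^q\le\Delta^{q^*}$. The regret is at most
$$\mathfrak s\Delta^{1+\alpha}\big(3(1+\alpha)2^\alpha60^{1+\alpha}+7\big)\le\mathfrak s(250\Delta)^{1+\alpha}.$$
Since $m$ and $1/\epsilon$ are at most $d$, the cost is $d^{O(q^*)}$.

For the lower bound, let $q=\lfloor q^*/(2C)\rfloor$. There is nothing to prove if $q=0$. Otherwise $m/\Delta^q\le(m/\Delta^{1+\alpha})^2$, so Theorem 5.4 applies once $C'\ge2C$. Since $Cq-q^*\le-(1+\alpha)/2$, cost $d^q$ forces regret at least $\frac16\mathfrak s\Delta^{(1+\alpha)/2}$. For $\Delta\le10^{-7}$, this exceeds $\mathfrak s(250\Delta)^{1+\alpha}$. $\square$

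## D Proof of Theorem 5.7

Suppose such a learner exists. Take a large odd $k\ge\max\{5,1/\Delta\}$, and index $m=2^{2k}$ labels by $a\in\{\pm1\}^{2k}$.

Given a $k$-XOR example with sign $b$, choose a uniform $k$-subset $S\subseteq[2k]$. Place the example's indices in the positions $S$, and fill the other positions with uniform distinct unused indices. The resulting $2k$-tuple $\iota$ is independent of $S$. With probability $2/3$, set $Y_a=\mathbb I\{\prod_{i\in S}a_i=b\}$ for all $a$. Otherwise set $Y=0$.

In the null case $\eta_a\equiv1/3$, so no classifier beats the all-zero one.

In the planted case, let $w$ be the Hamming distance between $a$ and $(z_{\iota_i})_{i\in[2k]}$. Then $\eta_a=\frac13+\frac4{15}\beta_w$, where $\beta_w=\mathbf E_S(-1)^{|S\cap[w]|}$. By symmetry, $\beta_w$ is unchanged if we fix $S$ and choose the $w$-set uniformly. So it is the coefficient of $y^w$ in $(1-y^2)^k$, divided by $\binom{2k}w$.

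Hence $\beta_0=1$, $\beta_{2k}=-1$, and $\beta_w=0$ for odd $w$. For the remaining $w$,
$$|\beta_w|=\binom k{w/2}\Big/\binom{2k}w\le\binom k{w/2}^{-1}\le\frac1k.$$
Thus exactly one label has probability $3/5$, and all others have probability at most $2/5$.

By [7], the AND of $2k$ bits is uniformly $\Delta$-approximated by a polynomial of degree $r=O(\sqrt{k\log(1/\Delta)})$. Apply this to the events $w=0$ and $w=2k$. Then $\eta_a$ is within $\frac4{15}(2\Delta+1/k)\le\Delta$ of a polynomial of degree $r$ in the signs $z_{\iota_i}$.

Let $X$ be the normalized concatenation of the one-hot encodings of all subtuples of $\iota$ of size at most $r$. Each monomial is a linear function of $X$. So Assumption 3.3 holds with the linear link, $d\le2^{2k}D^r$ and $B=O_k(\sqrt d)$.

The learner therefore uses $O_k(D^{O(r)})$ time and examples. For $k$ large enough and then $D$ large enough, this is below $D^{c_0k}/2$.

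In the planted case, the all-zero classifier has regret $1/(5m)$. By Markov's inequality, the learner beats it by $1/(10m)$ with probability at least $1/2$. Comparing the two risks on $O(m^2)$ fresh examples distinguishes the cases with advantage at least $1/4$. This contradicts Assumption 5.6. $\square$

## E Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* The halfspace $\mathbb I\{h_j\ge0\}$ incurs regret only where $|f_j|\le\Delta$, and hence only where $0<|2\eta_j-1|\le2\Delta$. Such labels have $\eta_j>t$, so there are at most $s$ of them at any point. These halfspaces therefore have regret at most $C_\alpha\mathfrak s(2\Delta)^{1+\alpha}$. The VC inequality and a union bound over labels give the first claim.

For the second claim, spread mass $\Delta^\alpha$ uniformly over $2n$ points whose first coordinate is $0$. At each of them, let $Y_1=\dots=Y_s$ have mean $1/2\pm\Delta$, with independent uniform signs. Put the remaining mass on the first basis vector, where these labels are zero. All other labels are always zero.

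This distribution lies in $\mathcal P$, with the linear link and $h_j(x)=-x_1/2$ for $j\le s$. At least half of the $2n$ points are unseen. At each unseen point, each of the $s$ labels has expected conditional regret $\Delta$. $\square$

*Proof of Theorem 4.2.* As in [2], a small error on a large region will offset the signal on a rare one. Put
$$G=\lfloor m/s\rfloor,\qquad\delta=\Delta/2,\qquad u=\min\Big\{\tfrac14,\ (G\delta^2/2)^{\frac1{\alpha+2}}\Big\},\qquad\rho=\frac{u^\alpha}{2G}.$$

The function $z\mapsto\delta\ell(z)+(1-\delta)\ell(-z)$ is coercive and has positive derivative at $0$. So it has a minimizer $z_0<0$. Choose subgradients $\lambda_+\in\partial\ell(z_0)$ and $\lambda_-\in\partial\ell(-z_0)$ with $\delta\lambda_+=(1-\delta)\lambda_-$. Then $\lambda_+\le\ell'(0)<0$ and $\lambda_-<0$. Define
$$\delta'=\frac{2\ell'(0)}{\lambda_++\lambda_-}\cdot\frac{\rho u^2}{(1-\rho)\delta}.$$
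Since $\rho\le1/2$ and $\rho u^2\le\delta^2/4$, we have $0<\delta'\le\delta$.

Let $A\in\{0,\dots,G\}$ equal each $a\ge1$ with probability $\rho$, and let $\omega_1,\dots,\omega_G$ be independent uniform signs. For each $a\in[G]$ there are two features,
$$v_a=\mathbb I\{A=a\},\qquad y_a=\omega_a\big(uv_a+\delta(1-v_a)\big).$$
The vector $X$ consists of these features divided by $\sqrt{2G}$ and padded with zeros. Group $a$ has $s$ labels, with conditional probability
$$\eta_a=\tfrac12+u\omega_a\ \text{ if }A=a,\qquad\eta_a=\delta-\delta'\omega_a\ \text{ otherwise.}$$
Any leftover labels have constant probability $\delta$.

Assumption 3.1 holds because $\delta+\delta'\le t$. A label has $|2\eta-1|<1/2$ only on the event $A\ne0$, where this quantity equals $2u$. That event has probability $u^\alpha/2$, so Assumption 3.2 holds. Assumption 3.3 holds with the linear link and
$$h_a=(\delta-\tfrac12)(1-v_a)+y_a.$$
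For the truncated quadratic loss, the score $2h_a$ has conditional excess risk at most $(2h_a-2\eta_a+1)^2\le4\Delta^2$. This proves the last claim of the theorem.

Now consider $h_a^*=z_0(1-v_a)$. The conditional surrogate risk at $h^*_a$ has the subgradient
$$2u\,\ell'(0)\,\omega_a\ \text{ if }A=a,\qquad-\delta'(\lambda_++\lambda_-)\,\omega_a\ \text{ otherwise.}$$
Because $\omega_a$ is an independent uniform sign, this function is orthogonal to constants and to every feature other than $y_a$. It is orthogonal to $y_a$ by the choice of $\delta'$. By convexity, $h^*_a$ minimizes the surrogate risk over affine scores. For the leftover labels, the constant $z_0$ is a minimizer.

On $\{A=a\}$ the score $h_a^*$ is constant, so its prediction is wrong half of the time. The regret is therefore at least
$$\frac{Gs}m\,\rho u=\frac12\,\mathfrak s\,u^{1+\alpha}.$$
Finally, $G\ge1/(2\mathfrak s)$ gives $u\ge\frac14\min\{1,(\Delta^2/\mathfrak s)^{1/(\alpha+2)}\}$, and the stated bound follows. $\square$
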